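\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\A{{\bf A}} \def\B{{\bf B}} \def\C{{\bf C}} \def\D{{\bf D}}
\def\F{{\bf F}} \def\G{{\bf G}} \def\HH{{\bf H}} \def\I{{\bf I}}
\def\M{{\bf M}} \def\PP{{\bf P}} \def\Q{{\bf Q}} \def\R{{\bf R}}
\def\Sm{{\bf S}} \def\U{{\bf U}} \def\V{{\bf V}} \def\W{{\bf W}}
\def\X{{\bf X}} \def\Y{{\bf Y}} \def\Z{{\bf Z}}
\def\dd{{\bf d}} \def\ff{{\bf f}} \def\uu{{\bf u}} \def\vv{{\bf v}}
\def\x{{\bf x}} \def\y{{\bf y}} \def\0{{\bf 0}} \def\1{{\bf 1}}
\def\bPi{\boldsymbol{\Pi}}
\def\RB{{\mathbb R}} \def\EB{{\mathbb E}} \def\OM{{\mathcal O}}
\def\tr{\mathrm{tr}} \def\rk{\mathrm{rank}}
\def\nnz{\mathrm{nnz}} \def\poly{\mathrm{poly}}

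\begin{document}

\title{CUR Matrix Decomposition with Sharp Constants:\\ Input-Sparsity Time and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A CUR decomposition approximates a matrix $\A$ from $c$ of its columns and $r$ of its rows.
The number of columns and rows needed to compete with the best rank-$k$ approximation has been known only up to constant factors.
We show that for all $c,r\ge k$ there is a decomposition, with a middle factor of rank at most $k$, whose squared Frobenius error is at most
$1+\frac{k}{c-k+1}+\frac{k}{r-k+1}$ times that of the truncated SVD.
A deterministic polynomial-time algorithm attains this bound.
A randomized algorithm comes within a factor $1+\delta$ of it in $\OM(\nnz(\A))+(m+n)\,\poly(c,r,1/\delta)$ time.
We also prove that the excess $\frac{k}{c-k+1}+\frac{k}{r-k+1}$ is optimal up to a factor that tends to one as $\min\{c,r\}-k$ grows,
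uniformly in $k$ and even when the middle factor is unrestricted.
It is exactly optimal for $k=1$ and for $c=r=k$.
\end{abstract}

\section{Introduction}

Low-rank approximation is a basic way to compress a large data matrix $\A\in\RB^{m\times n}$.
The truncated singular value decomposition (SVD) $\A_k$ is the most accurate approximation of rank $k$,
but its factors mix all samples and all features, and they are usually dense even when $\A$ is sparse.
The \emph{CUR matrix decomposition} avoids both drawbacks \citep{mahoney2009}.
It has the form $\C\U\R$, where $\C$ consists of $c$ columns of $\A$, $\R$ consists of $r$ rows of $\A$, and $\U$ is a small matrix.
The central question is how much accuracy this restriction costs for given $c$ and $r$.

\citet{drineas2008} gave the first algorithm with the relative-error guarantee
\begin{equation}\label{eq:rel}
\|\A-\C\U\R\|_F\le(1+\epsilon)\|\A-\A_k\|_F .
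\end{equation}
\citet{wang2012} obtained \eqref{eq:rel} in expectation from about $2k/\epsilon$ columns and $4k/\epsilon^2$ rows.
They asked for the lower bound of the CUR problem and for an algorithm that attains it.
\citet{boutsidis2017} answered both questions up to constant factors by showing that the right order is $c,r=\Theta(k/\epsilon)$.
\citet{song2019} then reduced the leading term of the running time from $\nnz(\A)\log n$ to $\nnz(\A)$, using $\OM(k\log k)$ additional columns and rows.

The constant factors matter, however, because $c$ and $r$ are the size of the representation.
The existing relative-error theorems need $c$ and $r$ to be large multiples of $k$.
They do not tell us, for example, what can be achieved with $2k$ columns and $2k$ rows.

In this paper we determine the trade-off together with its constant.
For $c,r\ge k$, put
\begin{equation}\label{eq:gamma}
\gamma(k,c,r)=\frac{k}{c-k+1}+\frac{k}{r-k+1}.
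\end{equation}
Theorem~\ref{thm:cur} gives a decomposition with $\rk(\U)\le k$ and
$\|\A-\C\U\R\|_F^2\le(1+\gamma)\|\A-\A_k\|_F^2$.
Theorem~\ref{thm:fast} gets arbitrarily close to this bound in input-sparsity time, with no logarithmic factor and no additional columns or rows.
Theorem~\ref{thm:lower} shows that $\gamma$ is asymptotically the best possible excess.
In the example $c=r=2k$, the worst-case ratio of squared errors is below $3$ and tends to $3$ as $k\to\infty$.
Table~\ref{tab} compares the consequences for \eqref{eq:rel} with earlier results.

\begin{table}[t]
\centering\footnotesize
\caption{Requirements for the guarantee \eqref{eq:rel}.
The last column omits terms of the form $(m+n)\,\poly(k,1/\epsilon)$; in the second row this polynomial also involves $\log n$.}
\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
 & columns & rows & $\rk(\U)\le$ & time\\
\hline
\citet{wang2012} & $\frac{2k}{\epsilon}(1+o(1))$ & $\frac{4k}{\epsilon^2}(1+o(1))$ & $c$ & $\OM(mnk\epsilon^{-2/3})$\\[2pt]
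\citet{boutsidis2017} & $\OM(k/\epsilon)$ & $\OM(k/\epsilon)$ & $k$ & $\OM(\nnz(\A)\log n)$\\[2pt]
\citet{song2019} & $\OM(k\log k+k/\epsilon)$ & $\OM(k\log k+k/\epsilon)$ & $k$ & $\OM(\nnz(\A))$\\[2pt]
Theorem~\ref{thm:fast} & $\lceil k/\epsilon\rceil+k-1$ & $\lceil k/\epsilon\rceil+k-1$ & $k$ & $\OM(\nnz(\A))$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:previous} states the closest earlier results on CUR.
Section~\ref{sec:background} collects the tools that we use.
Section~\ref{sec:main} presents the algorithms and the lower bound, and Section~\ref{sec:discussion} discusses what remains open.
Appendix~\ref{sec:derand} describes a derandomization, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Notations}\label{sec:notation}

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\A^\dag$ for the Moore--Penrose inverse,
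and $\nnz(\A)$ for the number of nonzero entries.
The matrix $\V_{\A,k}$ holds the top $k$ right singular vectors, so that $\A_k=\A\V_{\A,k}\V_{\A,k}^T$, and we abbreviate
\[
\tau_k(\A)=\|\A-\A_k\|_F^2 .
\]
The orthogonal projector onto the range (column space) of $\X$ is $\PP_\X=\X\X^\dag$.
All projectors in this paper are orthogonal, and a matrix is called \emph{orthonormal} if its columns are orthonormal.
For an index set $J$, $\A_J$ is the submatrix of columns indexed by $J$, and $\M_{JJ}$ is a principal submatrix of a square matrix $\M$.

For a vector $\lambda$, $e_j(\lambda)$ is its $j$-th elementary symmetric polynomial, and $\lambda_{-i}$ is $\lambda$ without its $i$-th entry.
For a matrix $\B$ we put $e_j(\B)=\sum_{|J|=j}\det(\B_J^T\B_J)$.
This equals $e_j(\lambda)$ when $\lambda$ lists the eigenvalues of $\B\B^T$.
Running times count operations in exact real arithmetic. As is customary, we treat the SVD and Gaussian sampling as available primitives.

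\section{Previous Work in CUR Matrix Decomposition}\label{sec:previous}

Section~\ref{sec:adaptive} recalls the theorem from which we start, and Section~\ref{sec:order} recalls its strongest successors.
A recent account of the wider area is given by \citet{epperly2026}.

\subsection{The Adaptive Sampling CUR Algorithm}\label{sec:adaptive}

\citet{wang2012} choose columns by the method of \citet{boutsidis2014}.
They then choose rows with a generalization of the adaptive sampling of \citet{deshpande2006}.

\begin{proposition}[\citealp{wang2012}]\label{prop:wzl}
A randomized algorithm selects $c=\frac{2k}{\epsilon}(1+o(1))$ columns and $r=\frac{2c}{\epsilon}(1+o(1))$ rows such that
$\EB\|\A-\C(\C^\dag\A\R^\dag)\R\|_F\le(1+\epsilon)\|\A-\A_k\|_F$.
\end{proposition}

The running time stated there is $\OM(mnk\epsilon^{-2/3})+(m+n)\,\poly(k,1/\epsilon)$.
The number of rows is quadratic in $1/\epsilon$ because the rows must serve the entire $c$-dimensional range of $\C$.

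\subsection{The Order-Optimal CUR Algorithms}\label{sec:order}

\citet{boutsidis2017} observed that the rows need only serve a well-chosen $k$-dimensional subspace of that range.
We use this idea as well.

\begin{proposition}[\citealp{boutsidis2017}]
A decomposition satisfying \eqref{eq:rel} with $c,r=\OM(k/\epsilon)$ and $\rk(\U)=k$ can be found with constant probability in
$\OM(\nnz(\A)\log n)+(m+n)\,\poly(\log n,k,1/\epsilon)$ time, or deterministically in polynomial time.
In the worst case, $\Omega(k/\epsilon)$ columns and rows are necessary.
\end{proposition}

The hidden constants are substantial.
Their basic randomized algorithm, for instance, takes $c=r=4k+1620k/\epsilon$ to reach the ratio $1+\OM(\epsilon)$.
The algorithm of \citet[Section~C.11 of the full version]{song2019} runs in $\OM(\nnz(\A))+(m+n)\,\poly(k,1/\epsilon)$ time with $c,r=\OM(k\log k+k/\epsilon)$.

Small explicit factors are known at the other end of the range.
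For $c=r=k$, \citet{cortinovis2020} bound the squared error by $(2k+2)\tau_k(\A)$.
\citet{dehoog2025} analyze volume sampling with oversampled rows and obtain factors between $(k+1)^2$ and $k+1$.

\section{Theoretical Backgrounds}\label{sec:background}

Section~\ref{sec:vs} reviews volume sampling, from which our error bounds come.
Section~\ref{sec:svd} states the two results on approximate SVD that we use for speed.

\subsection{Column Selection via Volume Sampling}\label{sec:vs}

Let $\rk(\B)\ge c$.
\emph{Volume sampling} of $c$ columns \citep{deshpande2006} draws a set $J$ of size $c$ with probability $\det(\B_J^T\B_J)/e_c(\B)$.

\begin{lemma}[\citealp{guruswami2012}]\label{lem:gs}
For $k\le c\le\rk(\B)$, volume sampling satisfies
\[
\EB\|\B-\PP_{\B_J}\B\|_F^2\le\Big(1+\frac{k}{c-k+1}\Big)\tau_k(\B).
\]
\end{lemma}

Two features of this result are relevant here.
First, the approximation $\PP_{\B_J}\B$ has rank $c$.
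\citet[Section~1.2]{boutsidis2017} point out that it is not obvious how to extend the result to approximations of rank $k$, which is what the second stage of CUR needs.
Second, the lower bound of \citet{boutsidis2014} and \citet{guruswami2012} is $1+k/c$, and its excess matches that of Lemma~\ref{lem:gs} for large $k$ only when $c\gg k$.
At $c=2k$ the two ratios are $3/2$ and almost $2$.
We supply the rank-$k$ extension, and we close this gap asymptotically.

\subsection{The Approximate SVD}\label{sec:svd}

\begin{lemma}[\citealp{clarkson2013}]\label{lem:cw}
Let $k<\rk(\A)$ and $0<\delta<1$.
In $\OM(\nnz(\A))+(m+n)\,\poly(k/\delta)$ time one can compute orthonormal $\Z_1\in\RB^{n\times k}$ and $\Z_2\in\RB^{m\times k}$
such that, with probability at least $0.9$, both $\|\A-\A\Z_1\Z_1^T\|_F^2$ and $\|\A-\Z_2\Z_2^T\A\|_F^2$ are at most $(1+\delta)\tau_k(\A)$.
\end{lemma}

Their algorithm returns a factored matrix of rank at most $k$ with this error (a rectangular input can be padded with zeros).
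We take $\Z_1$ and $\Z_2$ with ranges that contain its row space and its column space.

\begin{lemma}[\citealp{halko2011,boutsidis2014}]\label{lem:rsvd}
Let $k<\rk(\A)$.
In $\OM(mnk)$ time one can compute a random orthonormal $\Z\in\RB^{n\times k}$ with $\EB\|\A-\A\Z\Z^T\|_F^2\le\frac32\tau_k(\A)$.
\end{lemma}

\section{Main Results}\label{sec:main}

Both stages of our algorithms solve the same problem: find a few columns whose span nearly contains $k$ prescribed linear combinations of all the columns.
Theorem~\ref{thm:target} solves this problem by volume sampling, and it yields the CUR bound of Theorem~\ref{thm:cur}.
Theorem~\ref{thm:select} solves it in input-sparsity time, and it yields Theorem~\ref{thm:fast}.
Theorem~\ref{thm:lower} is the lower bound.
The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Volume Sampling with a Target}

Lemma~\ref{lem:gs} controls the total residual. The next theorem controls it in every direction.

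\begin{theorem}[Volume Sampling with a Target]\label{thm:target}
Let $\B\in\RB^{m\times N}$, $\HH\in\RB^{N\times p}$ and $1\le k\le c$.
If $\rk(\B)\ge c$ and $J$ is drawn by volume sampling of $c$ columns of $\B$, then
\[
\EB\|(\I-\PP_{\B_J})\B\HH\|_F^2\le\frac{\|\HH\|_F^2}{c-k+1}\,\tau_k(\B).
\]
Whatever the rank of $\B$, a set $J$ with $|J|\le c$ that satisfies this inequality without the expectation can be found deterministically in $m\cdot\poly(N,p)$ time.
\end{theorem}

The distribution of $J$ does not depend on $\HH$.
Consequently the rows of a CUR decomposition can be drawn without looking at the columns, and the two excess errors simply add.

\begin{theorem}[The Volume Sampling CUR Algorithm]\label{thm:cur}
Let $\A\in\RB^{m\times n}$, $1\le k<\rk(\A)$ and $c,r\ge k$.
A deterministic polynomial-time algorithm finds at most $c$ columns $\C$, at most $r$ rows $\R$, and a matrix $\U$ of rank at most $k$ such that
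\[
\|\A-\C\U\R\|_F^2\le\Big(1+\frac{k}{c-k+1}+\frac{k}{r-k+1}\Big)\|\A-\A_k\|_F^2 .
\]
Here $\U=\C^\dag\X\X^T\A\R^\dag$, where $\X$ is an orthonormal basis of the range of $\PP_\C\A\V_{\A,k}$.
If $c,r\le\rk(\A)$, the same bound holds in expectation when $\C$ and $\R$ are drawn independently by volume sampling from $\A$ and $\A^T$.
\end{theorem}

For a positive semidefinite matrix, one index set can serve both sides.

\begin{corollary}[The Modified Nystr\"om Method]\label{cor:psd}
Let $\A$ be symmetric positive semidefinite, let $\C$ be the output of the deterministic algorithm of Theorem~\ref{thm:cur},
and let $\U=\C^\dag\A_k(\C^\dag)^T$. Then
\[
\|\A-\C\U\C^T\|_F^2\le\Big(1+\frac{2k}{c-k+1}\Big)\|\A-\A_k\|_F^2 .
\]
\end{corollary}

Thus $\lceil 2k/\epsilon\rceil+k-1$ columns give the squared ratio $1+\epsilon$.
\citet{wang2014} showed that $2k/\epsilon$ columns are necessary and conjectured that their bound is tight.
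The corollary confirms this to leading order as $\epsilon\to0$.

\subsection{The Input-Sparsity-Time CUR Algorithm}

Volume sampling from all of $\A$ is expensive.
Algorithm~\ref{alg:select} therefore draws a pool of rescaled columns, whose size does not depend on $m$ or $n$, and applies Theorem~\ref{thm:target} to the pool.
Sampling by leverage scores is due to \citet{drineas2008}, and pruning such a sample appears in \citet{boutsidis2009} and \citet{boutsidis2017}.

To keep the constant in Theorem~\ref{thm:target}, the pool must preserve the residual norm up to a factor close to one.
We achieve this by mixing the leverage scores with crude estimates of the residual column norms.
Three Gaussian vectors suffice for these estimates, so no factor $\log n$ arises.
Crude Gaussian norm estimates were used for a similar purpose by \citet{clarkson2015}.

\begin{algorithm}[t]
\caption{$\mathrm{Select}(\A,\Z,\X,c,\delta)$.}\label{alg:select}
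\begin{small}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\A\in\RB^{m\times n}$, orthonormal $\Z\in\RB^{n\times k}$, orthonormal $\X$ with $n$ rows and at most $k$ columns, $c\ge k$, $\delta\in(0,1)$;
\STATE $\theta\leftarrow\delta/(12\sqrt c)$; \quad $N\leftarrow\lceil10^9k^2/\theta^2\rceil$;
\STATE $\F\in\RB^{n\times q}\leftarrow$ an orthonormal basis of the range of $[\Z,\X]$, with rows $\ff_1^T,\dots,\ff_n^T$;
\STATE Draw a standard Gaussian $\G\in\RB^{3\times m}$; \quad $g_i\leftarrow$ the squared norm of column $i$ of $(\G\A)(\I-\Z\Z^T)$;
\STATE $p_i\leftarrow\frac{\|\ff_i\|_2^2}{2q}+\frac{g_i}{2\sum_jg_j}$ \ (if all $g_j$ vanish, $p_i\leftarrow\|\ff_i\|_2^2/q$);
\STATE Draw $\Sm\in\RB^{n\times N}$ with i.i.d.\ columns, each equal to $(Np_i)^{-1/2}$ times the $i$-th unit vector with probability $p_i$;
\STATE $\B\leftarrow\A\Sm$; \quad $\HH\leftarrow(\F^T\Sm)^\dag\F^T\X$;
\STATE $J\leftarrow$ the deterministic set of Theorem~\ref{thm:target} for $\B$, $\HH$ and $c$;
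\RETURN the columns $\C$ of $\A$ whose multiples form $\B_J$, and $\Y=\PP_{\B_J}\B\HH$.
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{theorem}[The Fast Selection Algorithm]\label{thm:select}
Algorithm~\ref{alg:select} returns at most $c$ columns $\C$ of $\A$ and a matrix $\Y$ whose columns lie in the range of $\C$.
With probability at least $0.99$,
\begin{equation}\label{eq:select}
\|\A\X-\Y\|_F^2\le(1+\delta)\,\frac{k}{c-k+1}\,\|\A-\A\Z\Z^T\|_F^2 .
\end{equation}
The running time is $\OM(\nnz(\A))+(m+n)\,\poly(c/\delta)$.
\end{theorem}

Calling this routine once for the columns and once for the rows gives Algorithm~\ref{alg:cur}.

\begin{algorithm}[t]
\caption{The Input-Sparsity-Time CUR Algorithm.}\label{alg:cur}
\begin{small}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\A\in\RB^{m\times n}$, a target rank $k$, budgets $c,r\ge k$, $\delta\in(0,1)$;
\STATE Compute $\Z_1$ and $\Z_2$ by Lemma~\ref{lem:cw} with accuracy $\delta/3$;
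\STATE {\it // Stage 1: columns}
\STATE $(\C,\Y_1)\leftarrow\mathrm{Select}(\A,\Z_1,\Z_1,c,\delta/3)$; \quad $\X\leftarrow$ an orthonormal basis of the range of $\Y_1$;
\STATE {\it // Stage 2: rows}
\STATE $(\R^T,\Y_2)\leftarrow\mathrm{Select}(\A^T,\Z_2,\X,r,\delta/3)$;
\RETURN $\C$, $\R$, and $\U=(\C^\dag\X)(\Y_2^T\R^\dag)$.
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{theorem}[The Input-Sparsity-Time CUR Algorithm]\label{thm:fast}
Let $1\le k<\rk(\A)$, $c,r\ge k$ and $0<\delta<1$.
Algorithm~\ref{alg:cur} returns at most $c$ columns, at most $r$ rows, and $\U$ of rank at most $k$ such that, with probability at least $0.88$,
\begin{equation}\label{eq:fast}
\|\A-\C\U\R\|_F^2\le(1+\delta)\big(1+\gamma(k,c,r)\big)\|\A-\A_k\|_F^2 .
\end{equation}
It runs in $\OM(\nnz(\A))+(m+n)\,\poly(c,r,1/\delta)$ time.
A variant satisfies \eqref{eq:fast} in expectation and has expected running time $\OM(mnk\log(2/\delta))+(m+n)\,\poly(c,r,1/\delta)$.

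In particular, for $0<\epsilon\le1$, the choice $c=r=\lceil k/\epsilon\rceil+k-1$ and $\delta=\epsilon^2/3$ gives \eqref{eq:rel},
with probability at least $0.88$ or in expectation, respectively.
\end{theorem}

The variant has the same guarantee as Proposition~\ref{prop:wzl}.
For small $\epsilon$ it uses about half as many columns and about an $\epsilon/4$ fraction of the rows.

\subsection{The Lower Bound}

For $c,r\ge k$, define the worst-case excess
\[
\Gamma(k,c,r)=\sup_{\A}\ \min_{\C,\U,\R}\ \frac{\|\A-\C\U\R\|_F^2}{\|\A-\A_k\|_F^2}-1 .
\]
The supremum is over real matrices of all sizes with rank greater than $k$.
The minimum is over at most $c$ columns, at most $r$ rows, and matrices $\U$ of \emph{any} rank.
We allow $r=\infty$, with $k/\infty=0$; this case is the column selection problem.

\begin{theorem}[The Lower Bound]\label{thm:lower}
Let $c,r\ge k\ge1$ and $h=\min\{c,r\}-k+1$. Then
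\[
\big(1-16\,h^{-1/10}\big)\,\gamma(k,c,r)\ \le\ \Gamma(k,c,r)\ \le\ \gamma(k,c,r).
\]
Moreover, $\Gamma(k,c,r)\ge\frac kc+\frac kr$ and $\Gamma(k,k,k)=2k$.
In particular, $\Gamma=\gamma$ when $k=1$ and when $c=r=k$.
\end{theorem}

If $c=r$ suffices for \eqref{eq:rel} on all matrices, then $2k/c\le2\epsilon+\epsilon^2$, and so $c\ge k/\epsilon-k/2$.
The budget in Theorem~\ref{thm:fast} is therefore within an additive $3k/2$ of the optimum for every $k$ and $\epsilon$.
The case $r=\infty$ shows that Lemma~\ref{lem:gs} is asymptotically sharp whenever $c-k\to\infty$, whatever the ratio $c/k$.

The last two bounds of the theorem use known hard instances for column selection \citep{deshpande2006,boutsidis2014,guruswami2012},
together with a lemma showing that the excesses for columns and rows add.
The first bound needs a different, random instance.
The link between column approximation and inverses of submatrices, on which the proof rests, was developed by \citet{osinsky2023}; see also \citet{kozyrev2026}.

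\section{Discussions}\label{sec:discussion}

We have shown that the price of using $c$ actual columns and $r$ actual rows is an excess squared error of $\frac{k}{c-k+1}+\frac{k}{r-k+1}$, up to lower-order terms.
This answers the two questions of \citet{wang2012} with the correct leading constant.
Asymptotically, neither the constraint $\rk(\U)\le k$ nor the restriction to input-sparsity time increases this price in the worst case.

The results have two limitations.
First, when $k>1$ and $\min\{c,r\}-k$ is small, the exact value of $\Gamma$ remains open in general,
and we do not expect the exponent $1/10$ in Theorem~\ref{thm:lower} to be optimal.
Second, the pool size in Algorithm~\ref{alg:select} was chosen to keep the proof short.
The resulting polynomial in the running time is much larger than the one in \citet{wang2012}, and we make no empirical claims.
A practical algorithm with the same constant would be valuable.

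\appendix

\section{The Derandomized Volume Sampling Algorithm}\label{sec:derand}

We adapt the method of conditional expectations of \citet{deshpande2010} and \citet{guruswami2012} to a target matrix.
For any matrix $\B$, vector $\y$ and set $J$, the Gram determinant of $[\B_J,\y]$ equals $\det(\B_J^T\B_J)\|(\I-\PP_{\B_J})\y\|_2^2$.
Summing over all $J$ of size $j$ gives
\begin{equation}\label{eq:border}
\sum_{|J|=j}\det(\B_J^T\B_J)\,\|(\I-\PP_{\B_J})\y\|_2^2=e_{j+1}([\B,\y])-e_{j+1}(\B).
\end{equation}

\begin{lemma}\label{lem:derand}
Let $\B\in\RB^{m\times N}$ have rank at least $c$, let $\Y\in\RB^{m\times p}$, and put $f(J)=\|(\I-\PP_{\B_J})\Y\|_F^2$.
In $m\cdot\poly(N,p)$ time one can find a set of size $c$ at which $f$ is at most its mean under volume sampling.
\end{lemma}

\begin{proof}
Let $L$ index $t\le c$ linearly independent columns, and put $\Phi(L)=\EB[f(J)\mid L\subseteq J]$.
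Let $\B'=(\I-\PP_{\B_L})\B$, and let $\y'_1,\dots,\y'_p$ be the columns of $(\I-\PP_{\B_L})\Y$.
For $S$ disjoint from $L$, the Gram determinant of $\B_{L\cup S}$ is the product of those of $\B_L$ and $\B'_S$,
and $\PP_{\B_{L\cup S}}=\PP_{\B_L}+\PP_{\B'_S}$.
Also $\B'_L=\0$.
Given $L\subseteq J$, the set $J\setminus L$ is therefore a volume sample of $c-t$ columns of $\B'$, and \eqref{eq:border} yields
\[
\Phi(L)=\sum_{j=1}^p\frac{e_{c-t+1}([\B',\y'_j])-e_{c-t+1}(\B')}{e_{c-t}(\B')}.
\]
The denominator is positive because $\rk(\B')\ge c-t$.
Up to sign, each quantity here is a coefficient of the characteristic polynomial of a Gram matrix of order at most $N+1$.
Hence $\Phi(L)$ can be computed in $m\cdot\poly(N,p)$ time.

For $t<c$, $\Phi(L)$ is a convex combination of the values $\Phi(L\cup\{i\})$ over the nonzero columns $i$ of $\B'$,
with weights $\Pr[i\in J\mid L\subseteq J]/(c-t)$.
Start from $L=\emptyset$ and repeatedly add an index that minimizes $\Phi(L\cup\{i\})$.
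After $c$ steps we have $f(L)=\Phi(L)\le\Phi(\emptyset)$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{The Proof of Theorem~\ref{thm:target}}

Inequality \eqref{eq:ratio} below is the one behind Lemma~\ref{lem:gs}.
A spectral formula closely related to \eqref{eq:spectral} was used by \citet{rodomanov2020} to analyze coordinate descent.
We include the short derivations of both.

\begin{proof}
If $\rk(\B)<c$, a maximal independent set of columns has zero error. Assume therefore that $\rk(\B)\ge c$.
Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $\B\B^T$, with orthonormal eigenvectors $\uu_i$.
By the matrix determinant lemma,
\[
\det\big(\I+z(\B\B^T+\y\y^T)\big)-\det(\I+z\B\B^T)=z\sum_i(\uu_i^T\y)^2\prod_{j\ne i}(1+z\lambda_j).
\]
Comparing the coefficients of $z^{c+1}$ and using \eqref{eq:border}, we obtain
\begin{equation}\label{eq:spectral}
\EB\|(\I-\PP_{\B_J})\y\|_2^2=\sum_i(\uu_i^T\y)^2\,\frac{e_c(\lambda_{-i})}{e_c(\lambda)} .
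\end{equation}
Take $\y=\B\x$. The terms with $\lambda_i=0$ vanish.
For the other terms, $(\uu_i^T\y)^2=\lambda_i(\vv_i^T\x)^2$, where the right singular vectors $\vv_i$ are orthonormal.
The product $\lambda_ie_c(\lambda_{-i})$ consists of some of the monomials of $e_{c+1}(\lambda)$, so it is at most $e_{c+1}(\lambda)$. Hence
\[
\EB\|(\I-\PP_{\B_J})\B\x\|_2^2\le\frac{e_{c+1}(\lambda)}{e_c(\lambda)}\,\|\x\|_2^2 .
\]
Every set of $c+1$ indices contains at least $c+1-k$ indices larger than $k$.
Each monomial of $e_{c+1}(\lambda)$ thus occurs at least $c+1-k$ times in the expansion of $e_c(\lambda)\sum_{i>k}\lambda_i$, which shows that
\begin{equation}\label{eq:ratio}
\frac{e_{c+1}(\lambda)}{e_c(\lambda)}\le\frac{\tau_k(\B)}{c-k+1}.
\end{equation}
Summing over the columns $\x$ of $\HH$ proves the bound in expectation.
Lemma~\ref{lem:derand} with $\Y=\B\HH$ gives the deterministic statement.
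\end{proof}

\subsection{The Proofs of Theorem~\ref{thm:cur} and Corollary~\ref{cor:psd}}

The following lemma separates the errors of the two stages.

\begin{lemma}\label{lem:stages}
Let $\Z\in\RB^{n\times k}$ be orthonormal, let $\Y_1\in\RB^{m\times k}$, and let $\X$ be an orthonormal basis of the range of $\Y_1$.
For every $\Y_2$ of the same size as $\A^T\X$,
\[
\|\A-\X\Y_2^T\|_F^2\le\|\A-\A\Z\Z^T\|_F^2+\|\A\Z-\Y_1\|_F^2+\|\A^T\X-\Y_2\|_F^2 .
\]
\end{lemma}

\begin{proof}
By Pythagoras, the left side equals $\|\A-\X\X^T\A\|_F^2+\|\X^T\A-\Y_2^T\|_F^2$.
The columns of $\Y_1\Z^T$ lie in the range of $\X$, so
\[
\|\A-\X\X^T\A\|_F^2\le\|\A-\Y_1\Z^T\|_F^2=\|\A(\I-\Z\Z^T)\|_F^2+\|\A\Z-\Y_1\|_F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cur}]
Let $\Z=\V_{\A,k}$.
Theorem~\ref{thm:target} with $(\B,\HH)=(\A,\Z)$ gives $\C$ such that $\Y_1=\PP_\C\A\Z$ satisfies
\begin{equation}\label{eq:stage1}
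\|\A\Z-\Y_1\|_F^2\le\frac{k}{c-k+1}\,\tau_k(\A).
\end{equation}
The basis $\X$ of the range of $\Y_1$ has at most $k$ columns, so $\|\X\|_F^2\le k$.
Theorem~\ref{thm:target} with $(\B,\HH)=(\A^T,\X)$ and budget $r$ gives $\R$ such that $\Y_2=\R^\dag\R\A^T\X$ satisfies
\begin{equation}\label{eq:stage2}
\|\A^T\X-\Y_2\|_F^2\le\frac{k}{r-k+1}\,\tau_k(\A).
\end{equation}
Since $\C\C^\dag\X=\X$, we have $\C\U\R=\X\Y_2^T$, and Lemma~\ref{lem:stages} gives the bound.
Under independent volume sampling, \eqref{eq:stage1} holds in expectation and \eqref{eq:stage2} holds in expectation conditionally on $\C$.
The same lemma then gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:psd}]
Let $\PP=\PP_\C$ and $\D=\A-\A_k$, so that $\C\U\C^T=\PP\A_k\PP$.
We have $\tr(\D\A_k)=0$. We also have $\tr(\D\,\PP\A_k\PP)\ge0$, because both factors are positive semidefinite. Therefore
\begin{align*}
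\|\A-\PP\A_k\PP\|_F^2&\le\|\D\|_F^2+\|\A_k-\PP\A_k\PP\|_F^2\\
&=\tau_k(\A)+\|(\I-\PP)\A_k\|_F^2+\|\PP\A_k(\I-\PP)\|_F^2
\ \le\ \tau_k(\A)+2\|(\I-\PP)\A_k\|_F^2 .
\end{align*}
Finally, $\|(\I-\PP)\A_k\|_F^2$ is the left side of \eqref{eq:stage1}.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:select}}

\begin{proof}
Put $\D=\A(\I-\Z\Z^T)$, $\D'=\A(\I-\F\F^T)$, $\beta=\|\D\|_F^2$ and $\M=\F^T\Sm\Sm^T\F$.
Denote the columns of $\D$ and $\D'$ by $\dd_i$ and $\dd_i'$.
Note that $q\le2k$, $\D'\F=\0$ and $\|\D'\|_F^2\le\beta$.
We first show that, with probability at least $0.99$,
\begin{equation}\label{eq:events}
\|\D\Sm\|_F^2\le(1+\theta)\beta,\qquad\|\M-\I\|_2\le\theta,\qquad\|\D'\Sm\Sm^T\F\|_F\le\theta\sqrt\beta .
\end{equation}
The first and third inequalities are trivial when $\beta=0$, so we assume $\beta>0$ when treating them.

Each $g_i$ is distributed as $\|\dd_i\|_2^2\,\chi_3^2$, and $\EB[1/\chi_3^2]=1$. Hence
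\[
\EB\sum_ig_i=3\beta,\qquad\EB\sum_{i:\,\dd_i\ne\0}\frac{\|\dd_i\|_2^4}{g_i}=\beta .
\]
By Markov's inequality, with probability at least $0.996$ neither sum exceeds $500$ times its mean.
Fix such a $\G$. Then $p_i>0$ whenever $\dd_i\ne\0$, and
\[
\sum_{i:\,\dd_i\ne\0}\frac{\|\dd_i\|_2^4}{p_i}\le2\cdot1500\beta\cdot500\beta=1.5\cdot10^6\beta^2 .
\]
Thus $\|\D\Sm\|_F^2$ is an average of $N$ independent variables with mean $\beta$ and second moment at most $1.5\cdot10^6\beta^2$.
By Chebyshev's inequality, the first part of \eqref{eq:events} fails with probability at most $1.5\cdot10^6/(N\theta^2)\le0.0015$.

Similarly, $\M$ and $\D'\Sm\Sm^T\F$ are averages of $N$ independent matrices with means $\I$ and $\D'\F=\0$.
Since $p_i\ge\|\ff_i\|_2^2/(2q)$,
\[
\EB\|\M-\I\|_F^2\le\frac1N\sum_{i:\,\ff_i\ne\0}\frac{\|\ff_i\|_2^4}{p_i}\le\frac{2q^2}{N},\qquad
\EB\|\D'\Sm\Sm^T\F\|_F^2\le\frac1N\sum_{i:\,\ff_i\ne\0}\frac{\|\dd'_i\|_2^2\|\ff_i\|_2^2}{p_i}\le\frac{2q\beta}{N}.
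\]
By Markov's inequality, each of the other two parts fails with probability at most $8k^2/(N\theta^2)<10^{-8}$.
The failure probabilities sum to less than $0.01$.

Now assume \eqref{eq:events}.
Then $\M$ is invertible and $\HH=\Sm^T\F\M^{-1}\F^T\X$, so
\[
\|\HH\|_F^2=\tr(\X^T\F\M^{-1}\F^T\X)\le\frac{k}{1-\theta}.
\]
From $\A=\A\F\F^T+\D'$ and $\F\F^T\X=\X$ we get $\B\HH=\A\X+\D'\Sm\Sm^T\F\M^{-1}\F^T\X$.
It follows that $\|\B\HH-\A\X\|_F\le\theta\sqrt\beta/(1-\theta)\le2\theta\sqrt\beta$.
Moreover, $\B-\D\Sm=\A\Z\Z^T\Sm$ has rank at most $k$, so $\tau_k(\B)\le(1+\theta)\beta$.

Write $a=k/(c-k+1)$, and note that $a\ge1/c$.
Since $\theta\le1/2$, we have $\sqrt{(1+\theta)/(1-\theta)}\le1+2\theta$.
Theorem~\ref{thm:target} and the triangle inequality now give
\[
\|\A\X-\Y\|_F\le2\theta\sqrt\beta+(1+2\theta)\sqrt{a\beta}\le(1+4\theta\sqrt c)\sqrt{a\beta}=(1+\delta/3)\sqrt{a\beta}.
\]
Squaring proves \eqref{eq:select}, because $(1+\delta/3)^2\le1+\delta$.

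The matrix $\A$ is accessed only to form $\G\A$ and to extract the sampled columns, which takes $\OM(\nnz(\A)+n+mN)$ time.
All other steps take $(m+n)\,\poly(N)$ time, and $N=\OM(k^2c/\delta^2)$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:fast}}

\begin{proof}
The columns of $\X$ lie in the range of $\C$, and those of $\Y_2$ lie in the range of $\R^T$.
Hence $\C\U\R=\X\Y_2^T$, and clearly $\rk(\U)\le k$.
Let $\beta_1=\|\A-\A\Z_1\Z_1^T\|_F^2$ and $\beta_2=\|\A-\Z_2\Z_2^T\A\|_F^2$.
If both calls to Algorithm~\ref{alg:select} satisfy \eqref{eq:select}, then Lemma~\ref{lem:stages} gives
\begin{equation}\label{eq:total}
\|\A-\C\U\R\|_F^2\le\beta_1+\Big(1+\frac\delta3\Big)\Big(\frac{k\beta_1}{c-k+1}+\frac{k\beta_2}{r-k+1}\Big).
\end{equation}
Each call uses fresh randomness.
So with probability at least $0.9-0.02$, both calls succeed and $\beta_1,\beta_2\le(1+\delta/3)\tau_k(\A)$.
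This proves \eqref{eq:fast}.
The running time follows from Lemma~\ref{lem:cw} and Theorem~\ref{thm:select}, since forming $\U$ costs $\OM(mc^2+nr^2)$.

For the bound in expectation, we first make one modified run.
In it, $\Z_1$ and $\Z_2$ come from Lemma~\ref{lem:rsvd}, applied to $\A$ and $\A^T$,
and each call to Algorithm~\ref{alg:select} is repeated until it satisfies \eqref{eq:select}.
That inequality can be checked in $\OM(mnk)$ time, and the expected number of repetitions is $\OM(1)$.
By \eqref{eq:total}, this run has expected squared error at most $2(1+\gamma)\tau_k(\A)$.

Next we make $L$ independent runs of Algorithm~\ref{alg:cur} with accuracy $\delta/2$.
We evaluate the errors of all $L+1$ candidates, in $\OM(mnk)$ time each from the factors $\X$ and $\Y_2$, and return the best one.
By independence, its expected squared error is at most
\[
\big(1+\delta/2+2\cdot0.12^L\big)(1+\gamma)\tau_k(\A),
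\]
so $L=\OM(\log(2/\delta))$ suffices.

For the last claim, the stated parameters give $\gamma\le2\epsilon$, and $(1+\epsilon^2/3)(1+2\epsilon)\le(1+\epsilon)^2$ for $\epsilon\le1$.
In the expected version we take square roots by Jensen's inequality.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower}}

Let $\bPi$ be a projector of order $k+\ell$ and rank $\ell$. For $1\le d\le\ell$, define
\[
\mu_d(\bPi)=\frac1\ell\,\min_{|K|=\ell-d+1}\tr\big((\bPi_{KK})^{-1}\big)-1,
\]
where the trace is $+\infty$ if $\bPi_{KK}$ is singular.
When $d=c-k+1$, the sets $K$ are exactly the complements of the sets of size $c$.
Lemma~\ref{lem:glue} reduces the theorem to finding projectors with large $\mu_d$, and Lemmas~\ref{lem:wishart} and~\ref{lem:hard} construct them.

\begin{lemma}[The Excesses Add]\label{lem:glue}
Let $\bPi$ and $\bPi'$ be projectors of order $k+\ell$ and rank $\ell$, and let $d=c-k+1\le\ell$.
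Then $\Gamma(k,c,r)\ge\mu_d(\bPi)$ for every $r$, including $r=\infty$.
If also $d'=r-k+1\le\ell$, then $\Gamma(k,c,r)\ge\mu_d(\bPi)+\mu_{d'}(\bPi')$.
\end{lemma}

\begin{proof}
Choose orthogonal matrices $[\V_1,\V_2]$ and $[\U_1,\U_2]$ with $\V_2\V_2^T=\bPi$ and $\U_2\U_2^T=\bPi'$. For $t>1$ let
\[
\A=t\,\U_1\V_1^T+\U_2\V_2^T,\qquad\text{so that }\tau_k(\A)=\ell .
\]
Adding columns or rows cannot increase the optimal error, so we consider exactly $c$ columns and, for the second claim, exactly $r$ rows.
There are finitely many choices of index sets. It therefore suffices to fix them and bound the error as $t\to\infty$.

Let $K$ be the set of omitted columns, $\PP=\PP_\C$ and $x=\|(\I-\PP)\A\|_F^2$.
The Gram matrix of $(\I-\PP)\A_K$ is a Schur complement in $\A^T\A$, and so it is the inverse of $((\A^T\A)^{-1})_{KK}$.
Since $(\A^T\A)^{-1}=\bPi+t^{-2}(\I-\bPi)$,
\[
\lim_{t\to\infty}x=\tr\big((\bPi_{KK})^{-1}\big)\ge\ell\,(1+\mu_d(\bPi)).
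\]
The squared error of $\C\U\R$ is at least $x$, which proves the first claim.

Let $\Q=\R^\dag\R$ and $y=\|\A(\I-\Q)\|_F^2$. In the same way, $\lim y\ge\ell(1+\mu_{d'}(\bPi'))$.
The squared error is at least $\max\{x,y\}$, so we may assume that both limits are finite.
The best $\U$ gives $\C\U\R=\PP\A\Q$, and
\[
\|\A-\PP\A\Q\|_F^2=x+\|\PP\A(\I-\Q)\|_F^2=x+y-\|(\I-\PP)\A(\I-\Q)\|_F^2 .
\]
Because $\A\V_1=t\U_1$ and $\U_1^T\A=t\V_1^T$, we have $t\|(\I-\PP)\U_1\|_F\le\sqrt x$ and $t\|\V_1^T(\I-\Q)\|_F\le\sqrt y$.
Hence $\|(\I-\PP)\A(\I-\Q)\|_F\le\sqrt{xy}/t+\sqrt\ell$.
The lower limit of the squared error is therefore at least $\lim x+\lim y-\ell\ge\ell\,(1+\mu_d(\bPi)+\mu_{d'}(\bPi'))$.
\end{proof}

The exponent in the next tail bound is quadratic in $s$. This is what permits a union bound over all column subsets.

\begin{lemma}[A Lower Tail Bound]\label{lem:wishart}
Let $\G_1\in\RB^{k\times(k+d-1)}$ and $\G_2\in\RB^{k\times p}$ be independent standard Gaussian matrices, where $d\ge1$,
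and let $\M=\G_2^T(\G_1\G_1^T)^{-1}\G_2$.
For every integer $s$ with $1\le s\le p$ and $3s<k$, and every $0<\delta<1$,
\[
\Pr\Big[\frac{\tr(\M)}{p}\le(1-\delta)\frac{k-3s}{d+3s}\Big]\le e^{-\delta s^2}.
\]
\end{lemma}

\begin{proof}
We use two standard facts about the Wishart law $W_k(\nu,\boldsymbol\Sigma)$ with $\nu\ge k$ \citep[Theorems~3.2.11 and~3.2.15]{muirhead1982}.
First, if $\W\sim W_k(\nu,\I)$ and $\HH\in\RB^{k\times s}$ is fixed and has rank $s$, then
$(\HH^T\W^{-1}\HH)^{-1}\sim W_s(\nu-k+s,(\HH^T\HH)^{-1})$.
Second, the determinant of a $W_s(\nu,\boldsymbol\Sigma)$ matrix is distributed as $\det(\boldsymbol\Sigma)\prod_{i=1}^s\chi^2_{\nu-i+1}$, with independent factors.

Fix $S\subseteq\{1,\dots,p\}$ of size $s$.
Apply both facts conditionally on $\HH=(\G_2)_S$, and then apply the second fact to $\HH^T\HH\sim W_s(k,\I)$.
This shows that $\det(\M_{SS})^{-1}$ is distributed as $\prod_{i=1}^s\chi^2_{d+s-i}/\chi^2_{k-i+1}$, with all $2s$ variables independent.
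We have $\EB(\chi_\nu^2)^s=\prod_{j=0}^{s-1}(\nu+2j)$ and, for $\nu>2s$, $\EB(\chi_\nu^2)^{-s}=\prod_{j=1}^s(\nu-2j)^{-1}$. Therefore
\[
\EB\det(\M_{SS})^{-s}\le\Big(\frac{d+3s}{k-3s}\Big)^{s^2}.
\]
Now $\tr(\M)/p$ is the average of $\tr(\M_{SS})/s$ over all $S$ of size $s$,
and $\tr(\M_{SS})/s\ge\det(\M_{SS})^{1/s}$ by the AM--GM inequality.
The function $z\mapsto z^{-s^2}$ is convex and decreasing, so $(\tr(\M)/p)^{-s^2}$ is at most the average of $\det(\M_{SS})^{-s}$.
Markov's inequality then bounds the probability in question by $(1-\delta)^{s^2}\le e^{-\delta s^2}$.
\end{proof}

\begin{lemma}[The Hard Projector]\label{lem:hard}
Let $0<\delta\le1/12$, $h\ge16\delta^{-10}$ and $\ell=\lceil h/\delta^4\rceil$.
For all integers $k\ge\delta h$ and $d\in[h,h/\delta]$, there is a projector $\bPi$ of order $k+\ell$ and rank $\ell$ with
$\mu_d(\bPi)\ge(1-11\delta)k/d$.
\end{lemma}

\begin{proof}
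When $k$ is very large there are too many subsets for a union bound.
We therefore build a smaller random projector and replicate its coordinates. Put
\[
n=k+\ell,\quad q=\max\{1,\lfloor\delta n/\ell\rfloor\},\quad n_0=\lfloor n/q\rfloor,\quad k_0=n_0-\ell,\quad p=\ell-d+1 .
\]
We claim that
\begin{equation}\label{eq:params}
n_0\le4h/\delta^5,\qquad k_0\ge\delta h,\qquad qk_0\ge(1-2\delta)k .
\end{equation}
The first inequality holds because $q\ge\delta n/(2\ell)$ and $\ell\le2h/\delta^4$.
If $q=1$, then $k_0=k$ and the other two are clear.
If $q\ge2$, then $q\ell\le\delta n$. This gives $n_0\ge\lfloor\ell/\delta\rfloor\ge2\ell$, so $k_0\ge\ell\ge\delta h$.
It also gives $qk_0\ge n-q-q\ell\ge(1-2\delta)n$.

\emph{The random projector.}
Let $\G\in\RB^{k_0\times n_0}$ be standard Gaussian, and let $\bPi_0=\I-\G^T(\G\G^T)^{-1}\G$. Almost surely it has rank $\ell$.
If $|K|=p$, the complement $J$ of $K$ has $k_0+d-1$ elements, and the Woodbury identity gives
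\[
\big((\bPi_0)_{KK}\big)^{-1}=\I+\G_K^T(\G_J\G_J^T)^{-1}\G_K .
\]
Let $s=\lfloor\delta^2h\rfloor\ge\delta^2h/2$.
Then $s\le\delta k_0$ and $s\le\delta d\le p$, so Lemma~\ref{lem:wishart} applies with $k_0$ in place of $k$. Also
\[
(1-\delta)\frac{k_0-3s}{d+3s}\ge(1-7\delta)\frac{k_0}{d},\qquad
\delta s^2\ge\frac{\delta^5h^2}{4}\ge\frac{4h}{\delta^5}\ge n_0 .
\]
There are at most $2^{n_0}$ sets $K$, and $2^{n_0}e^{-n_0}<1$. Hence some $\G$ satisfies
\begin{equation}\label{eq:base}
\tr\Big(\big((\bPi_0)_{KK}\big)^{-1}\Big)\ge p\Big(1+(1-7\delta)\frac{k_0}{d}\Big)\qquad\text{for all }K\text{ of size }p .
\end{equation}

\emph{Replication.}
Let $\bPi$ be the matrix $\bPi_0\otimes(\1_q\1_q^T/q)$, padded with zero rows and columns to order $n$. It is a projector of rank $\ell$.
A principal submatrix of $\bPi$ is singular if it uses a padded coordinate or two copies of the same coordinate.
Every other principal submatrix is $1/q$ times a principal submatrix of $\bPi_0$.
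By \eqref{eq:base} and \eqref{eq:params}, every $K$ of size $p$ satisfies
\[
\tr\big((\bPi_{KK})^{-1}\big)\ge p\Big(q+(1-7\delta)\frac{qk_0}{d}\Big)\ge p\Big(1+(1-9\delta)\frac kd\Big).
\]
Finally, $p/\ell\ge1-d/\ell\ge1-\delta^3$ and $k/d\ge\delta^2$. Therefore
\[
\mu_d(\bPi)\ge(1-\delta^3)(1-9\delta)\frac kd-\delta^3\ge(1-11\delta)\frac kd .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The inequality $\Gamma\le\gamma$ is Theorem~\ref{thm:cur}; for $r=\infty$, let $r$ tend to infinity there.
By transposition we may assume $c\le r$. Write $d=c-k+1=h$ and $d'=r-k+1$.

\emph{The bound $k/c+k/r$.}
Take an integer $b$ larger than $c$, and also larger than $r$ if $r$ is finite.
Let $\bPi$ be block diagonal with $k$ blocks equal to $\I_b-\1_b\1_b^T/b$, so that $\ell=k(b-1)$.
Suppose that $K$ omits $c_i$ indices of block $i$, where $\sum_ic_i=c$.
If some $c_i$ is zero, then $\bPi_{KK}$ is singular. Otherwise
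\[
\tr\big((\bPi_{KK})^{-1}\big)=\sum_{i=1}^k\Big(b-c_i-1+\frac b{c_i}\Big)\ge\ell-c+\frac{bk^2}{c}.
\]
Hence $\mu_d(\bPi)\ge k/c-c/\ell$, and likewise $\mu_{d'}(\bPi)\ge k/r-r/\ell$ for finite $r$.
Apply Lemma~\ref{lem:glue} with $\bPi'=\bPi$ and let $b\to\infty$.

\emph{The case $c=r=k$.}
Take $\ell=1$ and $\bPi=\bPi'=\1_{k+1}\1_{k+1}^T/(k+1)$.
Then $\mu_1(\bPi)=k$, and Lemma~\ref{lem:glue} gives $\Gamma(k,k,k)\ge2k=\gamma(k,k,k)$.

\emph{The general bound.}
Let $\delta=(16/h)^{1/10}$, so that $12\delta\le16h^{-1/10}$.
It suffices to prove $\Gamma\ge(1-12\delta)\gamma$.
This is trivial if $\delta>1/12$, so assume $\delta\le1/12$. There are three cases.
\begin{enumerate}
\item Suppose $k<\delta h$. Then $c\le(1+\delta)d$ and $r\le(1+\delta)d'$, so $\Gamma\ge k/c+k/r\ge(1-\delta)\gamma$.
\item Suppose $k\ge\delta h$ and $d'\le h/\delta$.
Lemma~\ref{lem:hard} applies to both $d$ and $d'$ with the same $\ell$, and Lemma~\ref{lem:glue} gives $\Gamma\ge(1-11\delta)\gamma$.
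\item Suppose $k\ge\delta h$ and $d'>h/\delta$. Then $\gamma\le(1+\delta)k/d$.
Lemma~\ref{lem:hard} and the first claim of Lemma~\ref{lem:glue} give $\Gamma\ge(1-11\delta)k/d\ge(1-12\delta)\gamma$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
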